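\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{a4wide}

\newcommand{\PP}{{\mathbb P}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\NN}{{\mathbb N}}
\newcommand{\II}{{\mathbb I}}
\newcommand{\bS}{{\mathbf S}}
\newcommand{\tod}{\overset{d}{\to}}
\newcommand{\toP}{\overset{P}{\to}}
\newcommand{\eqd}{\overset{d}{=}}
\newcommand{\head}[1]{\par\vspace{0.35cm}\noindent{\bf #1}\ }
\newcommand{\fine}{\ $\blacksquare$\par\vspace{0.2cm}}

\begin{document}

\begin{center}
{\bf Limit Laws for Row Sums of Exchangeable Arrays:\\ a Counterexample and Short Proofs of the Corrected Theorems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent Joint convergence in law of the row sums of an exchangeable array is considered, with nonrandom centerings and nonrandom norming constants tending to infinity. A theorem of Fortini, Ladelli and Regazzini asserts that every limit is a mixture of products of stable laws. This is shown to be false, and a short proof of a corrected theorem is given. The nondegenerate limits are exactly the nondegenerate mixtures of products of infinitely divisible laws whose mixing measure is invariant under one of an explicit family of scaling groups. Their components are stable if and only if, for every $m$, the conditional laws of the normed sums of $n$ and of $mn$ terms merge in probability. The convergence criteria of the same authors are then derived from the classical criterion for independent summands by a single mapping lemma. The criteria for Gaussian and degenerate limits hold as originally stated. Those for the other stable limits require amendments, as examples show.

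\vspace{0.3cm}\noindent\textbf{AMS classification:} 60F05, 60G09
\end{abstract}

\head{1. Motivations and plan of the paper.}
Limit laws for sums of exchangeable random variables (r.v.'s, for short) go back to \cite{BCRT}. Normal limits are treated without moment assumptions in \cite{KT}, and scale mixtures of normals in \cite{JH}. Fortini, Ladelli and Regazzini \cite{FLR96,FLR} proposed to study all the rows of an array simultaneously, because the joint limit, unlike the limit of one row, determines its mixing measure. The central statement of \cite{FLR} is its Theorem 3, of which its Theorem 2 is a version for subsequences. For a nondegenerate joint limit it makes three claims:
\begin{enumerate}
\item[(a)] the norming constants are $n^{1/\alpha}h(n)$, with $0<\alpha\le2$ and $h$ slowly varying;
\item[(b)] the limit is, in a unique way, a mixture of products of stable laws of index $\alpha$;
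\item[(c)] these laws have nonrandom location if $\alpha\ne1$, and zero skewness if $\alpha=1$.
\end{enumerate}
Theorems 4--7 of \cite{FLR} add criteria for convergence to a prescribed mixture.

The aim of this paper is to simplify the proofs. For the central statement this cannot be done at its printed strength, because {\em claim} (b) {\em is false for every $\alpha<2$} (Example 1), {\em and the zero-skewness claim is false even for independent summands} (Example 2). We prove (a) in full and determine the actual class of limits (Theorem 1). We then give a necessary and sufficient condition for (b), always met when $\alpha=2$, and obtain under it the correct form of (c) (Theorem 2). Theorems 4 and 5 of \cite{FLR} are proved as stated. Theorems 6 and 7 of \cite{FLR} are proved in amended form; in particular, one of their conditions is not necessary (Example 3) and has to be weakened. We know of no earlier correction or alternative proof. References to \cite{FLR} follow the numbering of the arXiv version.

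Section 2 collects the classical facts to be used and proves two short lemmas. Section 3 contains the results and the examples. Section 4 compares the argument with the original one.

\head{2. Background and method.}
Let $\{X_{ij}:i,j\ge1\}$ be exchangeable real r.v.'s, and let $\PP$ be the space of probability measures (p.m.'s) on $\RR$, with the L\'evy metric $d$. A family of r.v.'s is {\em directed} by a random p.m. $\theta$ if, given $\theta$, its members are independent with law $\theta$. By de~Finetti's theorem, every infinite exchangeable family is directed by a random p.m., whose law is uniquely determined. Let $p^*$ direct the $X_{ij}$'s. Given real numbers $c_n$ and $0<b_n\to\infty$, put
\[
S_{in}:=\frac1{b_n}\sum_{j=1}^nX_{ij},\qquad \bS_n:=(S_{1n}-c_n,\,S_{2n}-c_n,\dots).
\]
A limit of $\bS_n$ is called {\em nondegenerate} if its first coordinate is. For $\xi_1,\xi_2,\dots$ independent with law $p$, let
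\[
\mu_{n,k}(p):=\text{law of }\sum_{j=1}^k\Big(\frac{\xi_j}{b_n}-\frac{c_n}{n}\Big),\qquad \mu_n(p):=\mu_{n,n}(p).
\]
A star denotes evaluation at $p=p^*$. Thus $\bS_n$ is directed by $\mu_n^*$.

For any fixed $\tau>0$, an infinitely divisible (i.d.) law $\theta$ has characteristic function (c.f.) $e^\psi$ with {\em exponent}
\begin{equation}\label{LK}
\psi(t)=itm(\tau)-\tfrac12\sigma^2t^2+\int\big(e^{itx}-1-itx\II_{\{|x|<\tau\}}\big)\nu(dx).
\end{equation}
The i.d. laws form a closed subset of $\PP$, on which $\psi(t)$ is continuous and $(m(\tau),\sigma^2,\nu)$ is Borel. We write $\theta^s$ for the law with exponent $s\psi$. The stable laws, unit masses included, have exponents
\[
g_\alpha(t;\gamma,c,\beta):=it\gamma-c|t|^\alpha[1+i\beta w(t,\alpha)\,\mathrm{sgn}\,t]\qquad(0<\alpha\le2,\ \gamma\in\RR,\ c\ge0,\ |\beta|\le1).
\]
We use the standard choice $w(t,\alpha)=-\tan(\pi\alpha/2)$ for $\alpha\ne1$ and $w(t,1)=\frac2\pi\log|t|$, and we set $\beta=0$ if $c=0$ or $\alpha=2$.

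Let $\nu_n(p)$ be $n$ times the law of $\xi_1/b_n$, restricted to $\RR\setminus\{0\}$. The quantities used in \cite{FLR} are
\[
m_n(\tau):=\int_{|x|<\tau}x\,d\nu_n,\qquad
\sigma_n(\tau)^2:=\int_{|x|<\tau}x^2d\nu_n-\frac{m_n(\tau)^2}{n},\qquad
m_{1n}:=\int\frac{x}{1+x^2}\,d\nu_n,
\]
and the image $\lambda_n$ of $\nu_n$ under $x\mapsto1/x$. Let $\lambda$ be the image of $\nu$ under the same map. These images belong to the Polish space of locally finite measures on $\RR$ with the vague topology. Set
\[
\chi_n(p):=\big(m_n(\tau)-c_n,\ \sigma_n(\tau)^2,\ \lambda_n\big),\qquad
\chi(\theta):=\Big(m(\tau),\ \sigma^2+\int_{|x|<\tau}x^2d\nu,\ \lambda\Big).
\]
We rely on three classical facts, none of which involves exchangeability.

\vspace{0.2cm}\noindent
(F1) {\em If the $n$-fold convolutions of p.m.'s $\rho_n$ converge weakly to $\theta$ along a subsequence, then $\theta$ is i.d. Along that subsequence, the $k_n$-fold convolutions of $\rho_n$ converge to $\theta^s$ whenever $k_n/n\to s\in(0,\infty)$.} See Section XVII.1 of \cite{Feller}.

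\vspace{0.2cm}\noindent
(F2) (Convergence of types.) {\em Let $Y_n\tod Y$ and $B_n(Y_n+D_n)\tod Y'$, where $B_n>0$ and $D_n$ are constants and $Y,Y'$ are nondegenerate. Then $(B_n,D_n)$ converges to the unique $(B,D)$ in $(0,\infty)\times\RR$ for which $B(Y+D)\eqd Y'$.} See Section VIII.2 of \cite{Feller}.

\vspace{0.2cm}\noindent
(F3) (Central convergence criterion.) {\em Let $(p_n)$ be tight and let $\theta$ be i.d. with $\nu\{-\tau,\tau\}=0$. Along any subsequence, $\mu_n(p_n)\to\theta$ if and only if $\chi_n(p_n)\to\chi(\theta)$.} See Theorem 15.28 of \cite{Kall}. Tightness and $b_n\to\infty$ make the summands uniformly negligible, and $-c_n$ can be split into negligible nonrandom summands.

\vspace{0.2cm}
The passage to exchangeable summands rests on two lemmas. The first is well known (see Section 7 of \cite{Aldous}). The second adapts the usual proof of the extended continuous mapping theorem (see Theorem 18.11 of \cite{vdV}).

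\head{Lemma 1.} {\em $\bS_n$ converges in law to a sequence directed by $\theta$ if and only if $\mu_n^*\tod\theta$.}

\head{Proof.} The finite-dimensional c.f.'s of $\bS_n$ are expectations of bounded continuous functions of $\mu_n^*$, whence sufficiency. Conversely, if $\bS_n$ converges, choose $r_j$ with $E\mu_n^*\{|x|>r_j\}\le4^{-j}$ for all $n$. By Markov's inequality, $\mu_n^*$ lies with probability at least $1-2^{-J}$ in the compact set $\{\mu:\mu\{|x|>r_j\}\le2^{-j}\text{ for all }j>J\}$. So the laws of the $\mu_n^*$ are tight. By sufficiency and the uniqueness in de~Finetti's theorem, their only limit point is the law of $\theta$.\fine

\head{Lemma 2.} {\em Let $f_n:\PP\to U$ and $g_n:\PP\to V$ be Borel maps into Polish spaces, and let $(Y,Z)$ be a random element of $U\times V$. Suppose that, for almost every $\omega$,
\[
f_{n_j}(p_j)\to Y(\omega)\quad\text{implies}\quad g_{n_j}(p_j)\to Z(\omega)
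\]
for all $n_j\uparrow\infty$ and all tight sequences $(p_j)$. Then $f_n(p^*)\tod Y$ implies $g_n(p^*)\tod Z$.}

\head{Proof.} Fix a closed $F\subset V$ and a compact $K\subset\PP$ with $P(p^*\notin K)<\epsilon$. Let $C_N$ be the closure of $\{f_n(p):n\ge N,\ p\in K,\ g_n(p)\in F\}$. By the portmanteau theorem,
\[
\limsup_nP(g_n(p^*)\in F)\le\epsilon+\limsup_nP(f_n(p^*)\in C_N)\le\epsilon+P(Y\in C_N).
\]
The sets $C_N$ decrease and, by hypothesis, $Z\in F$ almost surely (a.s.) on $\{Y\in\bigcap_NC_N\}$. Letting $N\to\infty$ and $\epsilon\to0$ bounds the left side by $P(Z\in F)$.\fine

\head{3. Limit laws and convergence criteria for exchangeable arrays.}
As in \cite{FLR}, there are two problems: (I) to find all limits of $\bS_n$, and (II) to decide when a given limit occurs. Mixtures of stable laws do not suffice for (I).

\head{Example 1.} Fix $0<\alpha<2$ and put
\[
\Psi_u(t):=\sum_{k\in\mathbb Z}e^{-\alpha(k+u)}\big(1-\cos(te^{k+u})\big)\qquad(u,t\in\RR).
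\]
The series converges locally uniformly and has period $1$ in $u$. The function $e^{-\Psi_u}$ is the c.f. of an i.d. law $p_u$ whose L\'evy measure is nonzero and purely atomic. Hence no $p_u$ is stable. Take $p^*=p_U$ with $U$ uniform on $[0,1]$, $b_n=n^{1/\alpha}$ and $c_n=0$. Since
\[
n\Psi_u(t/b_n)=\Psi_{u-\log b_n}(t),
\]
one has $\mu_n^*=p_{U-\log b_n}\eqd p_U$. So the law of $\bS_n$ does not depend on $n$, and its limit is nondegenerate and directed by $p_U$. By the uniqueness in de~Finetti's theorem, this limit is not a mixture of products of stable laws. Thus Theorems 2 and 3 of \cite{FLR} fail.\fine

The laws $p_u$ are semistable, and making a periodic family stationary by a uniform shift is a standard device. Logarithmic mixtures of semistable laws are studied, for another purpose, in \cite{BKS}. The faulty step in \cite{FLR} is equation (12), which asserts that the directing measure of the limit equals its rescaled convolution powers {\em almost surely}. The equality holds in general only {\em in law}, and this weaker identity characterizes the limits.

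Given $\alpha\in(0,2]$ and $\kappa\in\RR$, let $R_s$ $(s>0)$ send the i.d. law with exponent $\psi$ to the one with exponent
\begin{equation}\label{R}
\psi_s(t):=s\,\psi(t/B(s))-itD(s),
\end{equation}
where
\begin{equation}\label{BD}
B(s)=s^{1/\alpha},\qquad
D(s)=\begin{cases}\kappa(s^{1-1/\alpha}-1)&\text{if }\alpha\ne1,\\ \kappa\log s&\text{if }\alpha=1.\end{cases}
\end{equation}
From now on $h$ denotes a slowly varying function.

\head{Theorem 1.} {\em Let $\bS_n$ converge in law to a nondegenerate sequence directed by $\theta$. Then $\theta$ is a.s. i.d., and there are $\alpha\in(0,2]$ and $\kappa\in\RR$ such that $b_n=n^{1/\alpha}h(n)$ and
\begin{equation}\label{inv}
R_s\theta\eqd\theta\qquad(s>0).
\end{equation}
If $\alpha=2$, then $\theta$ is a.s. Gaussian, unit masses included. Conversely, every random i.d. law satisfying \eqref{inv} for some $(\alpha,\kappa)$ directs the limit of $\bS_n$ for a suitable array and suitable constants.}

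\head{Proof.} {\em Step 1: invariance.} By Lemma 1, $\mu_n^*\tod\theta$. For every $N$, the portmanteau theorem puts $\theta$ a.s. in the closure of $\{\mu_n(p):n\ge N,\ p\in\PP\}$. So $\theta$ is a.s. i.d., by (F1). Let $k=k_n$ satisfy $k/n\to s>0$. Then (F1) and Lemma 2 give $(\mu_n^*,\mu_{n,k}^*)\tod(\theta,\theta^s)$. Now
\[
\sum_{j=1}^k\Big(\frac{X_{1j}}{b_n}-\frac{c_n}n\Big)=B_n(S_{1k}-c_k+D_n),\qquad
B_n:=\frac{b_k}{b_n},\quad D_n:=c_k-\frac{kc_n}{nB_n}.
\]
The law of $S_{1k}-c_k$ tends to $E\theta$, and that of the left side to $E\theta^s$. The latter is nondegenerate, since $E\theta^s=\delta_x$ would force $\theta=\delta_{x/s}$ a.s. By (F2), $(B_n,D_n)$ tends to the unique pair $(B(s),D(s))$ for which $x\mapsto x/B(s)-D(s)$ is increasing and carries $E\theta^s$ to $E\theta$. Define $R_s$ by \eqref{R} with this pair. As $\mu_k^*$ is the image of $\mu_{n,k}^*$ under $x\mapsto x/B_n-D_n$,
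\begin{equation}\label{joint}
(\mu_n^*,\mu_k^*)\tod(\theta,R_s\theta).
\end{equation}
But $\mu_k^*\tod\theta$, and \eqref{inv} follows.

{\em Step 2: the form of $B$ and $D$.} The measures $R_uR_s\theta$ and $R_{us}\theta$ are affine images of $\theta^{us}$, and both have mean $E\theta$. By the uniqueness just noted,
\[
B(us)=B(u)B(s),\qquad D(us)=\frac{u}{B(u)}D(s)+D(u).
\]
The choice $k=\lceil sn\rceil$ exhibits $B$ and $D$ as pointwise limits of step functions, so they are measurable. Hence $B(s)=s^H$ for some real $H$, and $b_k/b_n\to s^H$ means that $b_n=n^Hh(n)$. If $H=1$, the second equation gives $D(s)=\kappa\log s$. Otherwise, exchanging $u$ and $s$ gives $(u^{1-H}-1)D(s)=(s^{1-H}-1)D(u)$, that is, $D(s)=\kappa(s^{1-H}-1)$.

{\em Step 3: the range of $H$.} Put $r(t):=-\mathrm{Re}\,\psi(t)=\frac12\sigma^2t^2+\int(1-\cos tx)\nu(dx)$. Then $r(t)\le C(1+t^2)$ for a finite r.v. $C$, and $r(t)/t^2\to\sigma^2/2$ as $|t|\to\infty$. By \eqref{inv},
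\[
r(t)\eqd s\,r(s^{-H}t)\qquad(s>0).
\]
If $H<1/2$, the right side tends to $0$ as $s\to0$. Then $\theta=\delta_Z$ for a nondegenerate $Z$, and $Z\eqd s^{1-H}Z-D(s)$ forces $H=1$, a contradiction. So $\alpha:=1/H$ lies in $(0,2]$, and \eqref{BD} holds. If $H=1/2$, letting $s\to0$ gives $r(t)\eqd\sigma^2t^2/2$. Since $r(t)\ge\sigma^2t^2/2$, the two sides agree a.s. for all rational $t$, so $\nu=0$ a.s.

For the converse, take $p^*=\theta$, $b_n=n^{1/\alpha}$ and $c_n=D(n)$. Then $\mu_n^*=R_n\theta\eqd\theta$.\fine

The next result identifies the hypothesis missing from Theorem 3 of \cite{FLR}.

\head{Theorem 2.} {\em Let $\bS_n$ converge in law to a nondegenerate sequence $(S_1,S_2,\dots)$ directed by $\theta$, and let $\alpha,\kappa$ be as in} Theorem 1. {\em The following statements are equivalent, and they hold whenever $\alpha=2$.}
\begin{enumerate}
\item[(i)] {\em $d(\mu_n^*,\mu_{mn}^*)\toP0$ for every $m$ in $\NN$.}
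\item[(ii)] {\em $\theta$ is a.s. stable.}
\item[(iii)] {\em $\theta$ a.s. has exponent $g_\alpha(\cdot\,;\gamma,c,\beta)$, where the random parameters satisfy $\gamma=\kappa$ if $\alpha\ne1$, and $2c\beta/\pi=\kappa$ if $\alpha=1$.}
\end{enumerate}
{\em In that case, for every $m$ and $(t_1,\dots,t_m)$,
\[
E\exp\Big\{i\sum_{k=1}^mt_kS_k\Big\}=E\prod_{k=1}^m\exp\{g_\alpha(t_k;\gamma,c,\beta)\},
\]
the law of $(\gamma,c,\beta)$ is uniquely determined, and $\alpha=1$ if $c=0$ a.s.}

\head{Proof.} By \eqref{joint}, (i) says that a.s. $R_m\theta=\theta$ for all $m$. This implies (ii), by the definition of stability.

Assume (ii). The law of $\psi_s(1)$ does not depend on $s$. By Fatou's lemma, therefore, a.s. neither $|\psi_m(1)|$ nor $|\psi_{1/m}(1)|$ tends to infinity with $m$. Fix such an $\omega$, with $\psi=g_{\alpha'}(\cdot\,;\gamma,c,\beta)$. Since $\mathrm{Re}\,\psi_s(1)=-cs^{1-\alpha'/\alpha}$, either $\alpha'=\alpha$, or $c=0$ and we may take $\alpha'=\alpha$. Then
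\begin{equation}\label{shift}
\psi_s(t)-\psi(t)=\begin{cases}it(\gamma-\kappa)(s^{1-1/\alpha}-1)&\text{if }\alpha\ne1,\\ it(2c\beta/\pi-\kappa)\log s&\text{if }\alpha=1.\end{cases}
\end{equation}
At $t=1$ this diverges along $s=m$ or $s=1/m$ unless the constraint in (iii) holds. So (ii) implies (iii). In turn, (iii) and \eqref{shift} give $R_m\theta=\theta$, hence (i).

For $\alpha=2$, (ii) is part of Theorem 1. Uniqueness follows from de~Finetti's theorem, because $\theta$ determines $(\gamma,c,\beta)$. If $c=0$ a.s., then $\gamma$ is nondegenerate, and (iii) requires $\alpha=1$.\fine

For $\alpha=1$ the constant $\kappa$ need not vanish.

\head{Example 2.} Let the $X_{ij}$'s be independent with exponent $-\frac\pi2|t|-it\log|t|$, and take $b_n=n$, $c_n=\log n$. Then $S_{1n}-c_n\eqd X_{11}$. The limit has $\beta=1$, whereas Theorem 3 of \cite{FLR} asserts $\beta=0$.\fine

\head{Remark 1.} Condition (i) also repairs Theorem 2 of \cite{FLR}. Suppose only that $S_{1n}-c_n$ has a nondegenerate limit in law and that a subsequence $\bS_{n'}$ converges to a sequence directed by $\theta$. The proof of \eqref{joint} is valid along $(n')$, with $B(m)=\lim b_{mn'}/b_{n'}$. If (i) holds along $(n')$, then $R_m\theta=\theta$ a.s., so $\theta$ is a.s. stable. Wherever $\theta$ is not a unit mass, its index $\alpha'$ satisfies $B(m)=m^{1/\alpha'}$ and is therefore nonrandom. If $\theta=\delta_Z$ a.s., then $Z$ is nondegenerate and $B(m)=m$.\fine

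We turn to problem (II). The following statement is a variant, for exchangeable arrays, of Theorem 2 of \cite{FLR96}.

\head{Theorem 3.} {\em Let $\tau>0$ and let $\theta$ be a random i.d. law with $\nu\{-\tau,\tau\}=0$ a.s. Then $\bS_n$ converges in law to a sequence directed by $\theta$ if and only if $\chi_n(p^*)\tod\chi(\theta)$.}

\head{Proof.} By (F3), Lemma 2 applies to $(f_n,g_n,Y,Z)=(\mu_n,\chi_n,\theta,\chi(\theta))$, and also to $(\chi_n,\mu_n,\chi(\theta),\theta)$. So the condition is equivalent to $\mu_n^*\tod\theta$. Now use Lemma 1.\fine

\head{3.1 Gaussian and degenerate limits.} The next result is Theorem 4 of \cite{FLR} when $P(\sigma^2>0)>0$, and Theorem 5 of \cite{FLR} otherwise.

\head{Theorem 4.} {\em Let $\gamma\in\RR$ and let $\sigma^2$ be a finite nonnegative r.v. For $\bS_n$ to converge in law to a sequence directed by $N(\gamma,\sigma^2)$, it is necessary and sufficient that, for some (equivalently, every) $\tau>0$ and every $\epsilon>0$,
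\[
m_n^*(\tau)-c_n\toP\gamma,\qquad \sigma_n^*(\tau)^2\tod\sigma^2,\qquad np^*\{|x|>\epsilon b_n\}\toP0.
\]
When this holds and $P(\sigma^2>0)>0$, one has $b_n=n^{1/2}h(n)$.}

\head{Proof.} Here $\chi(\theta)=(\gamma,\sigma^2,0)$. Two of these three coordinates are constant, so joint convergence in law amounts to convergence of each coordinate. Since $\lambda_n^*(-1/\epsilon,1/\epsilon)=np^*\{|x|>\epsilon b_n\}$, the third condition says that $\lambda_n^*\toP0$. Apply Theorem 3. The form of $b_n$ comes from Theorem 2.\fine

\head{3.2 Stable limits of index less than two.} Fix $0<\alpha<2$ and a random vector $(\eta,c^+,c^-)$ in $\RR\times[0,\infty)^2$. Define $\nu$ by $\nu(x,\infty)=c^+x^{-\alpha}$ and $\nu(-\infty,-x)=c^-x^{-\alpha}$ for $x>0$, so that $\lambda(0,x)=c^+x^\alpha$ and $\lambda(-x,0)=c^-x^\alpha$. Let $\theta$ have exponent
\begin{equation}\label{stable}
it\eta+\int\Big(e^{itx}-1-\frac{itx}{1+x^2}\Big)\nu(dx)=g_\alpha(t;\gamma,c,\beta).
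\end{equation}
The classical evaluation of this integral (see Section 14 of \cite{Sato}) gives the one-to-one correspondence
\[
c=\frac{\pi(c^++c^-)}{2\Gamma(\alpha)\sin(\pi\alpha/2)},\qquad
\beta=\frac{c^+-c^-}{c^++c^-},\qquad \gamma=\eta+k_\alpha(c^+-c^-).
\]
Here $0/0:=0$, $k_\alpha=-\pi\alpha/(2\cos(\pi\alpha/2))$ for $\alpha\ne1$, and $k_1=\int_0^\infty(\sin x-\frac x{1+x^2})x^{-2}dx$. The value $-1/(1-\alpha)$ printed in \cite{FLR} in place of $k_\alpha$ belongs to a different centering function.

\head{Theorem 5.} {\em Suppose that $P(c^++c^->0)>0$, or that $\alpha=1$ and $\eta$ is nondegenerate. For $\bS_n$ to converge in law to a sequence directed by the law $\theta$ in \eqref{stable}, it is necessary and sufficient that
\begin{gather}
(m_{1n}^*-c_n,\lambda_n^*)\tod(\eta,\lambda),\label{tails}\\
\lim_{j\to\infty}\limsup_{n\to\infty}P\big(\sigma_n^*(1/j)^2>\epsilon\big)=0\qquad(\epsilon>0).\label{var}
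\end{gather}
When this holds, $b_n=n^{1/\alpha}h(n)$; moreover $\gamma$ is nonrandom if $\alpha\ne1$, and $c^+-c^-$ is nonrandom if $\alpha=1$.}

\head{Proof.} If $\bS_n$ converges as stated, the last assertions follow from Theorem 2. Also, Theorem 3 gives $\sigma_n^*(1/j)^2\tod\int_{|x|<1/j}x^2d\nu$, and this limit tends to $0$ as $j\to\infty$. So \eqref{var} is necessary, and we assume it from now on. It remains to show that \eqref{tails} is equivalent to the condition of Theorem 3 with $\tau=1$.

First, each of these two conditions implies $n/b_n^2\to0$. For the latter, this follows from $b_n=n^{1/\alpha}h(n)$. Suppose that \eqref{tails} holds and that $n/b_n^2\ge\delta>0$ along a subsequence. For fixed $j$ and $M$, eventually along it,
\[
\sigma_n^*(1/j)^2\ge\frac\delta2\iint_{|x|,|y|<M}(x-y)^2p^*(dx)p^*(dy).
\]
So \eqref{var} forces $p^*=\delta_Z$ for some r.v. $Z$. Then $\lambda_n^*\to0$ and $(b_n/n)m_{1n}^*\to Z$. Along the subsequence $b_n/n\to0$, so \eqref{tails} gives $b_nc_n/n\toP Z$, and $Z$ is a.s. constant. Hence $\eta$ is degenerate and $c^+=c^-=0$ a.s., which was excluded.

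Next put $v_n(\tau):=\int_{|x|<\tau}x^2d\nu_n^*$ and $M_n:=(b_n^2/n)^{1/4}\to\infty$. Split $\int_{|x|<\tau b_n}x\,p^*(dx)$ at $|x|=M_n$ and use the Cauchy--Schwarz inequality to get
\[
0\le v_n(\tau)-\sigma_n^*(\tau)^2\le2M_n^{-2}+2p^*\{|x|>M_n\}\,v_n(\tau).
\]
Thus $(1+\sigma_n^*(\tau)^2)/(1+v_n(\tau))\to1$ a.s., and $v_n(\tau)$ may replace $\sigma_n^*(\tau)^2$ both in \eqref{var} and in Theorem 3.

Finally, let
\[
f(x)=(f_1(x),f_2(x)):=\Big(x\II_{\{|x|<1\}}-\frac{x}{1+x^2},\ x^2\II_{\{|x|<1\}}\Big).
\]
For any real r.v.'s $Y_n$ and $Y$,
\[
(Y_n,\lambda_n^*)\tod(Y,\lambda)\quad\text{implies}\quad
\Big(Y_n,\lambda_n^*,\int f\,d\nu_n^*\Big)\tod\Big(Y,\lambda,\int f\,d\nu\Big).
\]
Indeed, with the integrals restricted to $|x|\ge1/j$ this is the continuous mapping theorem, because $f$ is bounded and piecewise continuous and $\lambda$ has no atoms. Since $|f_i(x)|\le x^2$ for $|x|<1$, the omitted parts are bounded by $v_n(1/j)$ and $\int_{|x|<1/j}x^2d\nu$. So \eqref{var} lets $j\to\infty$ (Theorem 3.2 of \cite{Bill}). Now
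\[
m_n^*(1)=m_{1n}^*+\int f_1\,d\nu_n^*,\qquad m(1)=\eta+\int f_1\,d\nu,\qquad v_n(1)=\int f_2\,d\nu_n^*.
\]
The choice $Y_n=m_{1n}^*-c_n$ gives one direction of the required equivalence, and $Y_n=m_n^*(1)-c_n$ gives the other.\fine

In place of \eqref{var}, Theorems 6 and 7 of \cite{FLR} have the condition
\begin{equation}\label{old}
\overline\sigma^*(1/j)^2\toP0\quad(j\to\infty),\qquad\text{where}\quad\overline\sigma^*(\tau)^2:=\limsup_n\sigma_n^*(\tau)^2.
\end{equation}
This implies \eqref{var}, since $\limsup_nP(\sigma_n^*(\tau)^2>\epsilon)\le P(\overline\sigma^*(\tau)^2\ge\epsilon)$. So Theorem 5 contains the sufficiency parts of those theorems, except for the conclusion $\beta=0$ when $\alpha=1$. That conclusion fails in Example 2, where $p^*$ is nonrandom and \eqref{old} coincides with \eqref{var}. The next example shows that \eqref{old} is not necessary. Similar gaps between convergence in probability and almost sure convergence appear in \cite{KT} and in Proposition 4.3 of \cite{Berkes}.

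\head{Example 3.} Let $0<\alpha<2$, $b_n=n^{1/\alpha}$ and $c_n=0$. Let $I_1,I_2,\dots$ be independent indicators with $EI_k=1/k$. Put $z_k:=a\sqrt k\,e^{-\alpha k}$, with $a$ chosen so that $\sum z_k=1/2$, and $W:=\sum I_kz_k$. With $q$ the law having c.f. $e^{-|t|^\alpha}$, take
\[
p^*:=(1-W)q+\tfrac12\sum_{k\ge1}I_kz_k(\delta_{e^k}+\delta_{-e^k}).
\]
Its c.f. $\varphi$ satisfies $n(1-\varphi(t/b_n))=(1-W)\,n(1-e^{-|t|^\alpha/n})+\Delta_n(t)$, where $\Delta_n(t)\ge0$ and
\[
E\Delta_n(t)=a\sum_{k\ge1}k^{-1/2}\,ne^{-\alpha k}\big(1-\cos(te^k/b_n)\big).
\]
Each term tends to $0$. The terms with $k\ge K$ add up to at most $aK^{-1/2}\sup_u\Psi_u(t)$, with $\Psi_u$ as in Example 1. Hence $E\Delta_n(t)\to0$ and $\varphi(t/b_n)^n\toP\exp\{-(1-W)|t|^\alpha\}$. So $\bS_n$ converges in law to a nondegenerate mixture of products of symmetric stable laws of index $\alpha$.

Now fix $\tau>0$ and let $n_k$ be the least $n$ with $\tau b_n>e^k$. Then $e^k/b_{n_k}\to\tau$ and, as $p^*$ is symmetric,
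\[
\sigma_{n_k}^*(\tau)^2\ge aI_k\sqrt k\,(e^k/b_{n_k})^{2-\alpha}.
\]
By the Borel--Cantelli lemma, a.s. $I_k=1$ infinitely often. Thus $\overline\sigma^*(\tau)^2=\infty$ a.s., and \eqref{old} fails.\fine

\head{4. Concluding remarks.}
The idea of applying the classical criterion conditionally on $p^*$ is due to the earlier literature, and in the array form to \cite{FLR96,FLR}. In \cite{FLR} it is carried out by means of two compactness lemmas for five-component random vectors in compactified spaces, whose proofs are referred to \cite{FLR96}. These are followed by Skorokhod representations along subsequences, and by separate proofs of necessity and sufficiency for each kind of limit. Lemma 2 replaces all of this. It needs no joint tightness of $\mu_n^*$ and $\chi_n(p^*)$, so the two directions become the same argument.

For problem (I), everything comes from the joint limit \eqref{joint}. Its second marginal gives the invariance in law, and the limit has stable components exactly when the law of $(\theta,R_m\theta)$ is concentrated on the diagonal for every $m$. The results on a single row in Section 4 of \cite{FLR} have not been re-examined here.

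\head{Attribution.} Steps 1 and 2 in the proof of Theorem 1 adapt the convergence-of-types argument by which Lamperti \cite{Lamperti} showed that scaling limits of processes are self-similar.

\end{document}
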